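# Ordered Unfoldings: Decidability Criteria for Alternation-Free Hypernode Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypernode logic specifies asynchronous hyperproperties by comparing the sequences of values that variables take in different executions. We give two criteria for whether a universal or existential sentence, with any number of trace quantifiers, can be model-checked over Kripke structures whose domain has at least three values. Both use *unfoldings*, which replicate a finite set of traces along a group. Model checking a universal sentence is decidable if its finite counterexamples remain counterexamples under every *ordered* unfolding, in which the group preserves a linear order on the copies of each value. It is undecidable if this fails for an ordered unfolding along $\mathbb Z$. The first criterion reaches properties that have no acyclic formulation. The criteria leave a gap in general, but they give effective dichotomies for two classes. Policies that compare inputs only in premises and outputs only in conclusions are either in NL or undecidable. Policies with at most one cycle of premises per clause are decidable exactly when the first criterion holds. The decidability results extend to hypernode automata with universal or existential labels.

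## 1 Introduction

Information-flow policies relate several executions of a system, so they are hyperproperties [11]. In a concurrent system, these executions need not advance at the same speed. The temporal hyperlogics that allow different speeds have undecidable model-checking problems, and are verified through restricted fragments [7, 10, 18].

Bartocci, Henzinger, Nickovic and Oliveira da Costa [5] proposed a simpler formalism. Their *hypernode logic* has trace quantifiers and one predicate, which compares two sequences of values up to stuttering and prefixing. Their *hypernode automata* change the required formula at synchronizing actions. The aim was to verify policies such as observational determinism [23] automatically.

That paper states that model checking is decidable for the whole logic. With one trace segment per path, which is the semantics its automata use, this statement fails for two variables and three values. The translation from Kripke structures to stutter-free automata keeps one pointer per variable, and the pointers can follow different paths. Asking whether two variables take the same sequence of values along a *single* path already encodes Post's correspondence problem.

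The question behind the formalism therefore remains: which asynchronous policies can be verified? Transducer theory suggests that the equalities in a counterexample should form an acyclic graph [1, 3, 14]. We show that this condition is too restrictive, even up to logical equivalence.

A cycle of equalities is hard to check when it forces a sequence to be compared with a long-delayed copy of itself. The delays are described by increasing maps of the time axis. We turn this observation into a decidability criterion, stated in terms of groups that preserve linear orders. Conversely, we show that if a policy permits a cycle to be unrolled along $\mathbb Z$, then its model-checking problem encodes the halting problem.

### Summary of contributions

We consider sentences whose quantifiers are all universal or all existential, over a finite domain with at least three values. The numbers of traces and variables are arbitrary, and all quantifiers range over the same system. We state the results for an existential sentence $\varphi$, which may be read as the violation of a policy.

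1. If $\varphi$ is preserved under ordered unfoldings, then its model-checking problem is decidable (Theorem 9). This is the main result.
2. If $\varphi$ is not preserved under ordered unfoldings along $\mathbb Z$, then its model-checking problem is undecidable (Theorem 11). This condition can be tested (Proposition 3).
3. The two criteria are complementary for *polarized* sentences, whose decidable cases are all in NL (Theorem 12), and for *unicyclic* sentences (Theorem 13).
4. Decidability for a hypernode automaton with universal or existential labels reduces to decidability for its labels (Theorem 15).

We do not classify all existential sentences. Section 4.4 gives one to which neither criterion applies.

## 2 Motivating Example

Consider a device that encrypts a stream $x$ into a stream $y$. Write $x(\pi)\approx y(\pi')$ if the two sequences of values agree up to stuttering. Three natural requirements are determinism, that the same device also decrypts, and that it never echoes the plaintext:

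$$
\begin{aligned}
\theta_{\rm det}&=\forall\pi\forall\pi'\;\big(x(\pi)\approx x(\pi')\to y(\pi)\approx y(\pi')\big),\\
\theta_{\rm inv}&=\forall\pi\forall\pi'\;\big(y(\pi)\approx x(\pi')\to y(\pi')\approx x(\pi)\big),\\
\theta_{\rm ne}&=\forall\pi\;\neg\big(x(\pi)\approx y(\pi)\big).
\end{aligned}
$$

A counterexample to $\theta_{\rm ne}$ is a single trace $(v,v)$, which we picture as a loop at $v$. Unrolling the loop gives traces $(v_k,v_{k+1})$ for $k\in\mathbb Z$, with pairwise incomparable words $v_k$. This infinite path satisfies $\theta_{\rm det}\wedge\theta_{\rm ne}$. We will build a system that contains the loop if a given Turing machine halts, and contains only pieces of the path otherwise. Hence $\theta_{\rm det}\wedge\theta_{\rm ne}$ cannot be model-checked.

The infinite path violates $\theta_{\rm inv}$, so this argument does not apply to $\theta_{\rm inv}\wedge\theta_{\rm ne}$. The loop can still be unrolled into the two traces $(v_0,v_1)$ and $(v_1,v_0)$, which satisfy both requirements. For this reason, the violations of $\theta_{\rm inv}\wedge\theta_{\rm ne}$ have no acyclic description (Proposition 2).

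However, exchanging $v_0$ and $v_1$ preserves no linear order. An order-preserving symmetry that moves $v_0$ has an infinite orbit, and this orbit violates $\theta_{\rm inv}$. Our main theorem therefore shows that $\theta_{\rm inv}\wedge\theta_{\rm ne}$ *can* be model-checked.

## 3 Unfoldings

Throughout, $X$ is a finite set of program variables and $\Sigma\supseteq\{0,1,2\}$ is a finite domain. On words, $\le$ is the prefix order.

### 3.1 Hypernode Logic

A word is *stutter-free* if no two adjacent letters are equal. A *segment* assigns a nonempty stutter-free word over $\Sigma$ to each variable. These are the stutter-reduced unzipped trace segments of [5]. Formulas are built from atoms $x(\pi)\precsim y(\pi')$ by Boolean connectives and trace quantifiers. The formula $x(\pi)\approx y(\pi')$ is the conjunction of the atoms in both directions.

The logic sees only the prefix order between words, so we interpret it over more abstract objects. A *forest* is a partial order in which the elements below any element form a finite chain. A *pattern* consists of a set of traces, a forest $(V,\le)$ of values, and a value $i(x)\in V$ for each trace $i$ and variable $x$. We assume that every value occurs. If $\pi$ and $\pi'$ are assigned the traces $i$ and $j$, then $x(\pi)\precsim y(\pi')$ holds iff $i(x)\le j(y)$. Every set of segments is a pattern, with its usual semantics.

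An *embedding* of patterns is a map on traces that preserves and reflects all atoms.

From now on, $\varphi=\exists\pi_1\dots\exists\pi_n\,\psi$ is an existential sentence with $\psi$ quantifier-free. A *witness* is a tuple of traces that satisfies $\psi$. Universal sentences are handled by negation.

### 3.2 Ordered Unfoldings

**Definition 1.** Let $M$ be a finite pattern with values $V$. Choose a group $G$, an element $\alpha(i,x)\in G$ for each trace $i$ and variable $x$, and subgroups $(H_v)_{v\in V}$ with $H_v\subseteq H_u$ whenever $u\le v$. The resulting *unfolding* of $M$ has a trace $(g,i)$ for each $g\in G$ and each trace $i$ of $M$, with values

$$(g,i)(x)=\big(i(x),\;g\,\alpha(i,x)H_{i(x)}\big).$$

The values are ordered by

$$(u,\gamma H_u)\le(v,\gamma'H_v)\quad\text{iff}\quad u\le v\ \text{ and }\ \gamma H_u=\gamma'H_u.\tag{1}$$

The unfolding is *ordered* if every coset space $G/H_v$ has a linear order that is invariant under left multiplication. It is *cyclic* if it is ordered and $G=\mathbb Z$, that is, if $G=\mathbb Z$ and every $H_v$ is $\{0\}$ or $\mathbb Z$.

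Thus each value $v$ is replaced by pairwise incomparable copies, one for each coset of $H_v$. An atom that is false in $M$ is false between all copies of the traces involved. The infinite path of Section 2 is a cyclic unfolding of the loop. The two-trace set is an unfolding along $\mathbb Z/2$, and is not ordered.

We say that $\varphi$ is *preserved* under a class of unfoldings if every such unfolding of every finite model of $\varphi$ satisfies $\varphi$.

It suffices to consider models with traces $1,\dots,n$ in which $(1,\dots,n)$ is a witness. Indeed, a witness in any finite model gives such a pattern, possibly with repeated traces. This pattern inherits the data $\alpha$ and $H_v$, and its unfolding embeds in the original one.

Let $\delta$ be a conjunction of literals. Its positive literals generate an equivalence relation on the terms $x(\pi_j)$, whose classes we call *bundles*. The *graph of $\delta$* has the trace variables and the bundles as vertices. Each term $x(\pi_j)$ is an edge between $\pi_j$ and the bundle of that term. Parallel edges count as a cycle.

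We call $\varphi$ *acyclic* if $\psi$ is a disjunction of conjunctions whose graphs are forests. We call it *unicyclic* if each of these graphs becomes a forest after at most one edge is deleted. Negative literals are unrestricted in both cases.

**Proposition 2.** *Acyclic sentences are preserved under all unfoldings.*

*Proof.* Let $(1,\dots,n)$ satisfy a disjunct $\delta$. Starting from a root of each tree of its graph, choose elements $g_j\in G$ for the trace variables and $\gamma_b\in G$ for the bundles, such that $g_j\alpha(j,x)=\gamma_b$ whenever $x(\pi_j)\in b$. By (1), the traces $(g_j,j)$ satisfy the positive literals of $\delta$. They inherit the negative literals from $M$. ∎

**Proposition 3.** *It is decidable whether an existential sentence is preserved under cyclic unfoldings.*

*Proof.* There are finitely many patterns with traces $1,\dots,n$, and finitely many choices of subgroups $H_v\in\{\{0\},\mathbb Z\}$. Fix one of each. By (1), every atom between traces of the unfolding is a constant or a linear equation. So the statement that the unfolding satisfies $\varphi$ for all integers $\alpha(i,x)$ is a sentence of Presburger arithmetic. ∎

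## 4 Model Checking

### 4.1 Open Kripke Structures

An *open Kripke structure* $K$ is a finite directed graph of worlds, each labeled by a valuation in $\Sigma^X$, together with sets of entry and exit worlds. A path from an entry world to an exit world gives a segment: list the values of each variable along the path and remove adjacent repetitions. Let $T(K)$ be the set of these segments.

> **Model-checking problem $\mathrm{MC}(\varphi)$.** Given an open Kripke structure $K$, does $T(K)\models\varphi$ hold?

A relation on words is *rational* if it is generated by a finite automaton with several output tapes. The set $T(K)$ is rational, so membership in it is decidable. The following lemma is a converse.

**Lemma 4.** *Given a finite alphabet $\Lambda$ and a rational relation $R\subseteq(\Lambda^+)^X$, one can construct $K$ such that $T(K)$ and $R$ are isomorphic patterns, and all entry worlds have the all-zero valuation.*

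*Proof.* Replace the $k$-th letter of $\Lambda$ by $(01)^k2$, where $k\ge1$. This prefix code preserves and reflects the prefix order. All encoded words are stutter-free and begin with $0$.

Take an automaton for the encoded relation that writes at most one letter per transition. A world of $K$ is a state together with a valuation, and writing a letter on tape $x$ assigns that letter to $x$. Entry worlds have an initial state and the all-zero valuation. Exit worlds have a final state. ∎

### 4.2 Decidable Hypernodes

We will take a witness, run many copies of it at different speeds, and shorten the combined run. The short traces that result approximate an ordered unfolding of the witness. We first develop the shortening step.

#### Schedules

Let $J$ be a finite set of *heads*. A *schedule* is a word $\rho$ over the alphabet $(\Sigma\cup\{\varepsilon\})^J$. The *output* $h(\rho)$ of a head $h$ is the concatenation of the $h$-components of $\rho$.

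A *counter automaton of size $q$* is a nondeterministic automaton on schedules with at most $q$ states and at most $q$ integer counters. Each transition reads one letter and adds $-1$, $0$ or $1$ to each counter. The counters start at zero and are never tested. A run accepts if it ends in a final state with all counters zero.

We call a number *computably bounded* if it is bounded by a computable function of $|\Sigma|$, $|J|$ and the stated parameters. We use three standard facts.

* Counter automata are closed under intersection, by the product construction.
* Their emptiness is decidable, by Parikh's theorem [22]. There are finitely many automata of size $q$, so a nonempty one accepts a schedule whose length is computably bounded in $q$.
* The conditions $|h(\rho)|=|h'(\rho)|$ and $h(\rho)\not\le h'(\rho)$ have automata of constant size. For the second, guess a letter of $h$, and either a different letter of $h'$ or the end of its output. A counter checks that equally many letters precede the two guesses.

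Two distinct heads are *twins* in $\rho$ if they have the same output. A word has *period* $p\ge1$ if any two of its letters at distance $p$ agree.

**Definition 5.** Twins with output $w$ are *$B$-close* in $\rho$ if there is a set $Z$ of positions of $w$ such that

1. $Z$ is a union of at most $B$ intervals, on each of which $w$ has a period at most $B$; and
2. after every prefix of $\rho$, at most $B$ positions outside $Z$ have been emitted by exactly one of the two heads.

Twins that are $B$-close are also $B'$-close for all $B'\ge B$. The next two lemmas show that close twins can be kept equal, and that all other twins can be made different.

**Lemma 6.** *If $h,h'$ are $B$-close in $\rho$, then some counter automaton of size computably bounded in $B$ accepts $\rho$, and accepts only schedules in which $h$ and $h'$ have the same output.*

*Proof.* Trim the intervals so that they are disjoint. This gives $w=w_0z_1w_1\cdots z_kw_k$ with $k\le B$, where each $z_j$ is a prefix of $p_j^\omega$ for a word $p_j$ of length at most $B$.

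The automaton guesses a factorization of each output into $2k+1$ pieces. Its states check that the pieces corresponding to $z_j$ are prefixes of $p_j^\omega$. Its counters check that corresponding pieces have equal lengths. A buffer of $B$ letters checks that the concatenations of the remaining pieces agree. ∎

**Lemma 7.** *Let a counter automaton of size $q$ accept $\rho$. There are a number $b$, computably bounded in $q$, and an accepted schedule $\rho''$ such that $h(\rho'')\ne h'(\rho'')$ for all twins $h,h'$ that are not $b$-close in $\rho$.*

*Proof.* Fix an accepting run on $\rho$, and let $E$ be the set of transitions it uses.

*Decomposing the run.* Call $y\in\mathbb N^E$ *balanced* if it is a circulation, meaning that inflow equals outflow at every state, and its total effect on each counter is zero. A transition is *heavy* if it is in the support of a balanced vector, and *light* otherwise. By adding balanced vectors, fix one, $y$, whose support is the set of heavy transitions. Every heavy transition lies on a cycle of heavy transitions. So the heavy transitions form a disjoint union of strongly connected *components*.

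The transition counts of the run lie in the polyhedron defined by nonnegativity, the flow equations of the run, and the counter equations. The recession cone of this polyhedron is generated by balanced vectors, so it vanishes on the light coordinates. These coordinates therefore have an upper bound, which can be computed by linear programming.

Hence, for a computably bounded $r$, the run consists of at most $r$ light transitions and at most $r$ *blocks*. A block is a maximal factor of heavy transitions, and it stays in one component.

Consider a block with first state $p$ and component $C$, and consider the closed walks at $p$ in $C$. A head $h$ is *rich* in the block if two such walks $\beta,\beta'$ satisfy $h(\beta\beta')\ne h(\beta'\beta)$.

Suppose that $h$ is not rich. Then the $h$-outputs of these walks commute. If one of them is nonempty, then some walk of length at most $2q$ has a nonempty output, and all outputs are powers of its primitive root. The block extends to a closed walk at $p$, so its $h$-output has a period at most $2q$.

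This also shows that richness is decidable, by an inclusion test for regular languages. So for each rich head we can fix $\beta,\beta'$ with $|\beta\beta'|\le\ell$, where $\ell$ is computably bounded.

The *lag* of two heads after a prefix is the difference of their output lengths. A block is *steady* for two heads if no closed walk in its component changes their lag. In this case, the lag stays within $q$ of its initial value throughout the block, and we let $\eta$ be the empty walk. Otherwise, by strong connectivity, some closed walk at $p$ changes the lag, and we let $\eta$ be a shortest one.

*Extending the run.* Put $m=3|J|^2$. At the start of each block, and for each ordered pair of twins $(h,h')$ with $h$ rich in that block, insert $m$ copies of

$$\beta\beta'\,\eta^{3\ell}\,\beta\beta'.$$

Mark all displayed factors $\beta\beta'$.

Let $y'$ count the inserted transitions, and choose the least $k$ such that $ky-y'$ is positive on all heavy transitions. By Euler's theorem, on each component this circulation counts the transitions of one closed walk. Insert that walk at the start of some block of the component.

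The total addition is $ky$, so the extended run accepts. The total inserted length is at most a computably bounded number $s$.

Call a pair of twins *loose* if there is a block in which one of them is rich and one of the following holds:

* the block is not steady for them; or
* their lag at its start, in the original run, has absolute value at least $s+\ell$.

*Loose twins can be separated simultaneously.* Let $h,h'$ be loose, with $h$ rich in the block concerned. Each of the $m$ copies inserted for this pair has a marked factor at whose start the lag has absolute value at least $\ell$. In the first case, this is because the lags at the starts of its two marked factors differ by at least $2\ell$. In the second case, the insertions change the original lag by at most $s$.

During such a factor, $h$ and $h'$ emit disjoint sets of positions. Number these factors $1,\dots,m$.

Now toss an independent fair coin for every marked factor of the run, and let it decide whether $\beta\beta'$ is replaced by $\beta'\beta$. Every outcome is an accepting run. The replacements preserve all output lengths, so each position of each output depends on at most one coin.

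For factor $j\le m$, choose a position $k_j$ at which its replacement changes the letter of $h$. The letter of $h'$ at position $k_j$, or its absence, depends on at most one coin, and not on coin $j$. Draw an arrow $j\to j'$ if it depends on coin $j'\le m$.

This graph has no loops and has outdegree at most one. So it is 3-colorable, and has an independent set of size at least $m/3$. Fix all coins outside this set. For $j$ in the set, the events that $h$ and $h'$ agree at $k_j$ are now independent, and each has probability at most $1/2$.

Thus $h$ and $h'$ have equal outputs with probability at most $2^{-|J|^2}$. There are fewer than $|J|^2$ pairs, so some outcome $\rho''$ separates all loose twins.

*All other twins are close.* Let $h,h'$ be twins that are not loose. Let $Z$ consist of the positions that either head emits, in $\rho$, during blocks in which neither is rich. This is a union of at most $2r$ intervals with periods at most $2q$.

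Consider the number of positions outside $Z$ that exactly one head has emitted. It is constant during the blocks just mentioned. It is at most $s+\ell+q$ during every other block. A light transition changes it by at most one. So the twins are $b$-close for $b=s+\ell+2q+2r$. ∎

**Lemma 8.** *Let a counter automaton of size $q$ accept $\rho$, and let $e\ge1$. There are a number $B\ge1$ and an accepted schedule $\rho'$, of length computably bounded in $q$ and $e$, such that all twins $h,h'$ of $\rho$ satisfy:*

1. *$|h(\rho')|=|h'(\rho')|$;*
2. *if $h(\rho')=h'(\rho')$, then they are $B$-close in $\rho$;*
3. *if $h(\rho')\ne h'(\rho')$, then they are not $eB$-close in $\rho$.*

*Proof.* For each $B$, intersect the given automaton with the length equalities for all twins, and with the automata of Lemma 6 for all $B$-close twins. The result $\mathcal A_B$ accepts $\rho$, and its size is computably bounded in $q$ and $B$. Let $b(B)$ be the corresponding bound from Lemma 7.

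Put $B_0=1$ and $B_{k+1}=\max(b(B_k),eB_k)$. The set of $B_k$-close pairs grows with $k$. So for some $k\le|J|^2$, it equals the set of $B_{k+1}$-close pairs. Put $B=B_k$.

By Lemma 7, $\mathcal A_B$ accepts a schedule that separates all twins that are not $B$-close in $\rho$. These twins have outputs of equal length, so neither output is a prefix of the other. Intersect $\mathcal A_B$ with these non-prefix conditions. The intersection is nonempty and has computably bounded size. Take a shortest schedule $\rho'$ that it accepts. ∎

#### From schedules to ordered unfoldings

**Theorem 9.** *Let $\varphi$ be an existential sentence that is preserved under ordered unfoldings. There is a computable function $f$ such that, whenever $T(K)\models\varphi$, some witness in $T(K)$ has only words of length at most $f(|K|)$. Hence $\mathrm{MC}(\varphi)$ is decidable.*

*Proof.* Decidability follows from the bound by exhaustive search. To prove the bound, we define a computable function $f_d$ for each $d\ge1$, and show that one of them works.

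*Step 1: a group acting on time.* Take a witness $\tau_1,\dots,\tau_n$ in $T(K)$, and a path of $K$ for each $\tau_i$. Let $M$ be its pattern, with traces $1,\dots,n$. We identify each value $v$ of $M$ with its word.

Let $G$ be the free group on the symbols $\alpha(i,x)$. Send each position $k$ of $\tau_i(x)$ to the step of the $i$-th path at which $x$ takes its $k$-th value. This map is strictly increasing. Extend it to an increasing bijection of $\mathbb R$, and let $\alpha(i,x)$ act by this bijection. This defines an action of $G$ on $\mathbb R$.

*Step 2: a schedule.* For each $g\in G$ of length at most $d$, take a copy $(g,i)$ of the $i$-th path that performs its step $t$ at time $g(t)$.

For each variable $x$ and each value $v\le i(x)$, introduce a head $(g,i,x,v)$. Its *type* is $v$ and its *address* is $\gamma=g\alpha(i,x)$. It emits the $k$-th letter of $v$ at time $\gamma(k)$. We call the head *full* if $v=i(x)$.

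Let $J$ be the set of heads. Let $\rho$ be the schedule that records these emissions, with one letter for each time at which some copy takes a step. Two distinct heads are twins exactly when they have the same type.

A counter automaton can check the following properties of $\rho$.

* For each copy, the full heads emit the initial values and the value changes along an entry-to-exit path of $K$. Any set of copies may step simultaneously.
* Every other head repeats its full head up to some moment, and then stops.
* If two full heads have types $u\not\le v$, then the output of the first is not a prefix of the output of the second.

Apply Lemma 8 to this automaton with $e=d|J|^2$, and obtain $B$ and $\rho'$. The full heads of $\rho'$ give segments $\sigma_{g,i}\in T(K)$. For fixed $\varphi$ and $d$, the lengths of their words are bounded by a computable function $f_d(|K|)$.

Heads of the same type have outputs of equal length in $\rho'$. Writing $u=i(x)$, we therefore have

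$$\sigma_{g,i}(x)\le\sigma_{g',j}(y)\iff u\le j(y)\text{ and the heads }(g,i,x,u),\ (g',j,y,u)\text{ have equal outputs in }\rho'.\tag{2}$$

*Step 3: distances between addresses.* For each $B$-close pair of type $v$, choose a set $Z$ as in Definition 5. Let $Z_v$ be the union of these sets. It is a union of at most $|J|^2B$ intervals with periods at most $B$.

For $t\in\mathbb R$, let $\mu_v(t)$ be the number of positions $k\le t$ of $v$ outside $Z_v$, divided by $B$. Define

$$D_v(\gamma,\gamma')=\max_{t\in\mathbb R}\big|\mu_v(\gamma^{-1}t)-\mu_v(\gamma'^{-1}t)\big|.$$

This is a left-invariant pseudometric on $G$.

By time $t$, a head with address $\gamma$ has emitted the positions $k\le\gamma^{-1}t$. So Lemma 8 gives the following for heads of type $v$ with addresses $\gamma,\gamma'$:

$$\text{equal outputs in }\rho'\ \Rightarrow\ D_v(\gamma,\gamma')\le1,\qquad\text{different outputs in }\rho'\ \Rightarrow\ D_v(\gamma,\gamma')>d.\tag{3}$$

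For the second implication, note that if $D_v(\gamma,\gamma')\le d$, then $Z_v$ shows that the heads are $eB$-close.

*Step 4: passing to a limit.* Suppose that no $f_d$ works. For each $d$, choose $K_d$ such that $T(K_d)$ contains a witness, but none within the bound $f_d(|K_d|)$. Carry out Steps 1–3 for $K_d$ and $d$, and mark the results with a superscript $d$.

Fix a nonprincipal ultrafilter on the positive integers. Limits and the phrase "almost all $d$" refer to this ultrafilter. There are finitely many patterns with $n$ traces, so almost all $d$ give the same pattern $M$. For each of its values, put

$$H_v=\{\gamma\in G:\ \textstyle\lim_d D_v^d(1,\gamma)<\infty\}.$$

This is a subgroup, because each $D_v^d$ is a left-invariant pseudometric.

Every pair of a type and an address belongs to a head once $d$ is large. By (3), two given heads of type $v$ have equal outputs for almost all $d$ iff their addresses lie in the same left coset of $H_v$.

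Let $u\le v=i(x)$ and $\gamma\in H_v$. The two heads of the form $(g,i,x,v)$ with addresses $1$ and $\gamma$ have equal outputs for almost all $d$. The corresponding heads of type $u$ emit prefixes of these outputs of equal length. So their outputs are equal too, and $\gamma\in H_u$. Thus $H_v\subseteq H_u$.

The data $G,\alpha,(H_v)$ therefore define an unfolding $N$ of $M$. By (1) and (2), an atom holds between given traces $(g,i),(g',j)$ of $N$ iff it holds between $\sigma^d_{g,i},\sigma^d_{g',j}$ for almost all $d$. A witness in $N$ involves finitely many atoms, so it would give a short witness in some $T(K_d)$. Hence $N\not\models\varphi$.

*Step 5: the unfolding is ordered.* Fix $v$. Let $\mathbb R^*$ be the ultrapower of the ordered set $\mathbb R$. The group $G$ acts on it by increasing bijections, using the $d$-th action in coordinate $d$. For each sequence $c=(c_d)$ of reals, put

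$$I_c=\{[t_d]\in\mathbb R^*:\ \textstyle\lim_d(\mu_v^d(t_d)-c_d)<+\infty\}.$$

Each $\mu_v^d$ is nondecreasing, so $I_c$ is an initial segment of $\mathbb R^*$.

We claim that $\gamma\in H_v$ iff $\gamma I_c=I_c$ for all $c$. The forward implication follows from the definition of $D_v^d$.

For the converse, let $\gamma\notin H_v$. Choose $t_d$ attaining the maximum in $D^d_v(1,\gamma)$, and let $c_d$ be the smaller of $\mu_v^d(t_d)$ and $\mu_v^d(\gamma^{-1}t_d)$. After $c_d$ is subtracted, one of these two sequences has limit $0$ and the other has limit $+\infty$. So exactly one of $[t_d]$ and $\gamma^{-1}[t_d]$ lies in $I_c$, and $\gamma I_c\ne I_c$.

By the claim, $\gamma H_v\mapsto(\gamma I_c)_c$ is well defined and injective. Initial segments are linearly ordered by inclusion, and $G$ preserves this order. Well-order the sequences $c$ and compare the families $(\gamma I_c)_c$ lexicographically. This gives an invariant linear order on $G/H_v$.

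So $N$ is an ordered unfolding of a finite model of $\varphi$, and $N\not\models\varphi$. This contradicts the hypothesis. ∎

The proof gives an algorithm for each fixed sentence. It does not compute a suitable $d$ from the sentence.

### 4.3 Undecidable Hypernodes

The following lemma adapts the classical reversible simulation of Turing machines [8, 19].

**Lemma 10.** *From a deterministic Turing machine, one can construct a rational partial injection $f$ on words with the following properties. If the machine halts on the empty input, then $f$ has a fixed point. Otherwise, $f$ has no periodic point.*

*Proof.* Extend each configuration by a history word. A step appends to the history the instruction used and whether the tape was extended. The step function is then a rational partial injection, and it is undefined on halting configurations.

Add a sign to each configuration, and define a map $s$ as follows. A positive nonhalting configuration takes a step forward. A positive halting configuration becomes negative. A negative configuration takes a step backward, if it can. The three images are disjoint, so $s$ is a rational partial injection.

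Let $a$ and $b$ be the positive and negative initial configurations, with empty history. The machine halts iff $s^k(a)=b$ for some $k$. With a fresh separator $\#$, define

$$f(c_1\#\cdots\#c_k\#b)=a\#s(c_1)\#\cdots\#s(c_k)\qquad(k\ge0).$$

This is a rational partial injection. If $s^k(a)=b$, then it fixes $a\#s(a)\#\cdots\#s^k(a)$.

Conversely, $f$ preserves the number of blocks. By induction, block $i$ of $f^j(w)$ is $s^{i-1}(a)$ whenever that block exists and $i\le j$. So a periodic point has the form $a\#s(a)\#\cdots\#s^k(a)$. It lies in the domain of $f$, so $s^k(a)=b$. ∎

**Theorem 11.** *If an existential sentence $\varphi$ is not preserved under cyclic unfoldings, then $\mathrm{MC}(\varphi)$ is $\Sigma^0_1$-complete.*

*Proof.* Witnesses can be enumerated, which gives the upper bound.

Let $M\models\varphi$ have a cyclic unfolding $N\not\models\varphi$. Adding a constant to all $\alpha(i,x)$ changes no atom, so assume $0\le\alpha(i,x)\le A$. The set $S=\{v:H_v=\mathbb Z\}$ is downward closed.

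Take $f$ from Lemma 10, and use the values of $M$ as fresh letters. Let $v_1<\dots<v_k=v$ be the chain of values up to $v$, and let $v_1,\dots,v_j$ be its members in $S$. For a word $w$ over the alphabet of $f$, put

$$
\langle v,w\rangle=\begin{cases}v_1\cdots v_k&\text{if }v\in S,\\ v_1\cdots v_j\;w\;v_{j+1}\cdots v_k&\text{if }v\notin S.\end{cases}
$$

In the second case, a fresh letter follows $w$. Therefore

$$\langle u,w\rangle\le\langle v,w'\rangle\iff u\le v\ \text{ and }\ (u\in S\text{ or }w=w').\tag{4}$$

For each trace $i$ of $M$ and each $w$ in the domain of $f^A$, form the tuple

$$\tau_{w,i}(x)=\big\langle i(x),\,f^{\alpha(i,x)}(w)\big\rangle\qquad(x\in X).$$

These tuples form a rational relation $R$. To generate it, compose $A$ copies of the transducer for $f$, and write each intermediate word on the tapes that need it. By Lemma 4, it remains to show that $R\models\varphi$ iff the machine halts.

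If the machine halts, let $w$ be a fixed point. By (4), $i\mapsto\tau_{w,i}$ embeds $M$ in $R$. So $R\models\varphi$.

Suppose that the machine does not halt. Take finitely many tuples $\tau_{w,i}$, and let $W$ contain their words $w,f(w),\dots,f^A(w)$. Since $f$ is injective and has no periodic point, its graph on $W$ is a disjoint union of paths. So there is an injection $\iota:W\to\mathbb Z$ with $\iota(f(w))=\iota(w)+1$ whenever $w,f(w)\in W$.

By (1) and (4), $\tau_{w,i}\mapsto(\iota(w),i)$ embeds the chosen tuples in $N$. Hence $R$ contains no witness. ∎

For example, determinism with two input streams,

$$\forall\pi\forall\pi'\;\big(x_1(\pi)\approx x_1(\pi')\wedge x_2(\pi)\approx x_2(\pi')\to y(\pi)\approx y(\pi')\big),$$

cannot be model-checked. Take a counterexample with two traces. Let $\alpha(2,x_2)=1$, let all other $\alpha(i,x)$ be $0$, and let all $H_v$ be trivial. No two distinct traces of this unfolding agree on both inputs.

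### 4.4 Matching the Two Criteria

#### Input-output policies

Call $\varphi$ *polarized* if $X$ splits into input and output variables such that $\psi$ is built, using $\wedge$ and $\vee$, from atoms between input variables and negated atoms between output variables.

This covers the violations of any conjunction of policies $\forall\bar\pi\,(\chi_{\rm in}\to\chi_{\rm out})$, where $\chi_{\rm in}$ and $\chi_{\rm out}$ are negation-free conditions on inputs and on outputs. Examples are observational determinism relative to public inputs, and bounds on the number of outputs per input.

**Theorem 12.** *For a polarized sentence $\varphi$, the following are equivalent, and it is decidable whether they hold:*

1. *$\mathrm{MC}(\varphi)$ is decidable;*
2. *$\varphi$ is preserved under cyclic unfoldings;*
3. *$\varphi$ is preserved under all unfoldings;*
4. *$\mathrm{MC}(\varphi)$ is in NL.*

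*Proof.* By Theorems 9 and 11 and Proposition 3, it suffices to derive 3 and 4 from 2.

Call a pattern *split* if its input values are incomparable with its output values. Any finite model can be made split by taking two disjoint copies of its values, and this changes no atom of $\varphi$. For a split model $M$, write $M[G,\alpha]$ for the unfolding in which $H_v$ is trivial on input values and is $G$ on output values.

*Poly-$\mathbb Z$ groups.* A group is *poly-$\mathbb Z$* if it has a finite subnormal series with infinite cyclic factors. We show that $M[G,\alpha]\models\varphi$ for all such $G$ and all finite split models $M$, by induction on the length of the series. The case of the trivial group is clear.

Otherwise, let $\chi:G\to\mathbb Z$ be the top quotient, let $G'$ be its kernel, and choose $t$ with $\chi(t)=1$. By 2, the pattern $M[\mathbb Z,\chi\circ\alpha]$ contains a finite model $M'$, which is split. For its traces $(k,i)$, put

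$$\alpha'((k,i),x)=t^k\,\alpha(i,x)\,t^{-k-\chi(\alpha(i,x))}\in G'.$$

Each element of $G$ is uniquely of the form $g't^l$ with $g'\in G'$. By (1), it follows that $(g',(k,i))\mapsto(g't^k,i)$ embeds $M'[G',\alpha']$ in $M[G,\alpha]$. The induction hypothesis applies to $M'[G',\alpha']$.

*Free groups.* Let $F$ be the free group on the symbols $\alpha(i,x)$. Its lower central series has trivial intersection and finitely generated free abelian factors [20, Chapter 5]. So $F$ has a poly-$\mathbb Z$ quotient $G$ in which no nontrivial element of length at most $2n$ becomes trivial.

Take a witness $(\bar g_1,i_1),\dots,(\bar g_n,i_n)$ in $M[G,\alpha]$. Its true input atoms form a graph on $\{1,\dots,n\}$. Associate with an atom $x(\pi_k)\precsim y(\pi_l)$ the equation

$$g_k\,\alpha(i_k,x)=g_l\,\alpha(i_l,y).\tag{5}$$

Lift the $\bar g_k$ to elements $g_k\in F$ that satisfy the equations of a spanning forest of this graph. The equation of any other true input atom then says that an element of length at most $2n$ is trivial. It holds in $G$, so it holds in $F$.

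Thus $(i_1,\dots,i_n)$ satisfies $\psi$ in $M$ *even if an input atom is counted as true only when (5) also holds in $F$*. This statement is unaffected by splitting, so it holds for every finite model $M$.

*Conclusions.* Any unfolding data on $M$ define a homomorphism from $F$. Equations (5) survive this homomorphism, and false output atoms stay false. This proves 3.

For 4, let $M$ come from a witness in $T(K)$, and let $F$ act on $\mathbb R$ as in Step 1 of Theorem 9. Let the path for $\pi_k$ be that of $i_k$, with step $t$ performed at time $g_k(t)$. If (5) holds, then corresponding letters of the two terms are emitted simultaneously.

So it suffices to guess a disjunct of the disjunctive normal form of $\psi$, and to run $n$ copies of $K$, letting any set of them step at a time. The positive atoms are checked letter by letter, without a buffer. Each negative atom is checked with one counter. This test is sound, and we have just shown that it is complete. It is a nonemptiness test for an automaton of polynomial size with a fixed number of counters, which is in NL [16]. ∎

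#### One cycle per clause

The negation of $\theta_{\rm inv}\wedge\theta_{\rm ne}$ from Section 2 is unicyclic, and it is not preserved under all unfoldings. For unicyclic sentences, the order in Theorem 9 is therefore needed.

**Theorem 13.** *For a unicyclic sentence $\varphi$, the following are equivalent, and it is decidable whether they hold:*

1. *$\mathrm{MC}(\varphi)$ is decidable;*
2. *$\varphi$ is preserved under cyclic unfoldings;*
3. *$\varphi$ is preserved under ordered unfoldings.*

*Proof.* As before, it suffices to derive 3 from 2. Let $(1,\dots,n)$ satisfy a disjunct $\delta$ in $M$, and let $N$ be an ordered unfolding of $M$.

Choose $g_j$ and $\gamma_b$ as in Proposition 2, for the forest obtained by deleting an edge from the graph of $\delta$. For the deleted edge, we have $g_j\alpha(j,x)=c\gamma_b$ for some $c\in G$.

Left multiplication by $c$ is an automorphism of the value forest of $N$. It preserves a linear order on each $G/H_v$, so each of its orbits is a single point or is infinite.

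Define a pattern $M'$ with traces $1,\dots,n$. The value of $x$ on trace $j$ is the orbit of $(g_j,j)(x)$. Put $O\le O'$ if some member of $O$ is below some member of $O'$. This is a forest, because a copy of $v$ has exactly one copy of each $u\le v$ below it, and taking this copy commutes with $c$.

The positive literals of $\delta$ hold in $M'$, because $g_j\alpha(j,x)\in\{\gamma_b,c\gamma_b\}$ for all terms in a bundle $b$. The negative literals hold because they hold in $M$. So $M'\models\varphi$.

The one-point orbits are downward closed. If $O\le O'$ are infinite, then the map from $O'$ down to $O$ is a bijection that commutes with $c$. Working upward in $M'$, we can therefore choose a base point in each infinite orbit such that base points of comparable orbits are comparable.

For an infinite orbit, let $\alpha'(j,x)$ be the exponent of $c$ that takes its base point to $(g_j,j)(x)$, and choose the subgroup $\{0\}$. For a one-point orbit, let $\alpha'(j,x)=0$, and choose the subgroup $\mathbb Z$. This defines a cyclic unfolding of $M'$. By (1), the map $(k,j)\mapsto(c^kg_j,j)$ embeds it in $N$. By 2, we get $N\models\varphi$. ∎

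#### Group actions and the remaining gap

Let $\Gamma$ be a group with a finite monoid presentation $\langle A\mid r=1\ (r\in\mathcal R)\rangle$, where the relators are nonempty words. Use a variable $x$ and variables $y_a$ for $a\in A$, and read a trace as a word together with its images under the generators. Let $\theta_\Gamma$ be the universal closure of the following requirements:

* *functionality:* $x(\pi)\approx x(\pi')\to y_a(\pi)\approx y_a(\pi')$, for each $a$;
* *relators:* $\bigwedge_{j<k}y_{a_j}(\pi_j)\approx x(\pi_{j+1})\to y_{a_k}(\pi_k)\approx x(\pi_1)$, for each $a_1\cdots a_k\in\mathcal R$;
* *no common fixed point:* $\neg\bigwedge_a y_a(\pi)\approx x(\pi)$.

**Corollary 14.** *Model checking $\theta_\Gamma$ is decidable if $\Gamma$ has no nontrivial orientation-preserving action on $\mathbb R$. It is undecidable if $\Gamma$ maps onto $\mathbb Z$. For amenable $\Gamma$, it is decidable iff $\Gamma$ has finite abelianization.*

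*Proof.* Violations of the first two requirements are acyclic, so they survive every unfolding. Consider a trace $i$ whose variables all have the same value $v$, and suppose that an ordered unfolding of it satisfies $\theta_\Gamma$.

Put $p=\alpha(i,x)H_v$ and $c_a=\alpha(i,y_a)\alpha(i,x)^{-1}$, and extend $a\mapsto c_a$ to words. On the trace $(g,i)$, the coset of $x$ is $gp$ and the coset of $y_a$ is $gc_ap$.

The relator requirement gives $c_rp=p$ for $r\in\mathcal R$. Functionality then gives $c_rc_wp=c_wp$ for all $w\in A^*$, by induction on $w$. So left multiplication defines an order-preserving action of $\Gamma$ on $O=\{c_wp:w\in A^*\}$. The third requirement makes this action nontrivial.

The action extends to the lexicographic product $O\times\mathbb Q\cong\mathbb Q$, and then to $\mathbb R$. If $\Gamma$ has no such action, it follows that $\neg\theta_\Gamma$ is preserved under ordered unfoldings, and Theorem 9 applies.

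If $\chi:\Gamma\to\mathbb Z$ is onto, take $\alpha(i,x)=0$, $\alpha(i,y_a)=\chi(a)$ and $H_v=\{0\}$. This cyclic unfolding satisfies $\theta_\Gamma$, so Theorem 11 applies.

Finally, a finitely generated amenable group has a nontrivial orientation-preserving action on $\mathbb R$ iff it maps onto $\mathbb Z$ [21, Theorem A]. ∎

This family also shows where our classification stops. The group $\Gamma=\langle a,b,c\mid a^2=b^3=c^7=abc\rangle$ is nontrivial, perfect and left-orderable [9]. Unfolding a common fixed point along $\Gamma$ itself, with trivial $H_v$, gives an ordered unfolding that satisfies $\theta_\Gamma$. No cyclic unfolding does, since $a\mapsto c_a$ would define a nonzero homomorphism to $\mathbb Z$. Neither criterion applies to this sentence.

### 4.5 Model Checking Hypernode Automata

We recall the definitions of [5]. A hypernode automaton $\mathcal H$ is a complete deterministic automaton over a nonempty set of actions, with a sentence at each node. A system is a Kripke structure with one initial world, whose transitions are labeled by actions or by $\varepsilon$.

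Given actions $a_0\cdots a_k$, consider the executions whose action sequences begin in this way. The actions cut these executions into pieces, and the segments of the pieces that end with $a_j$ form the $j$-th *slice*. The system is accepted if, whenever such executions exist, the $j$-th slice satisfies the label of the node reached by $a_0\cdots a_{j-1}$, for every $j\le k$.

Call a node *relevant* if it is reached from the initial node by a path on which every earlier label is satisfied by some nonempty set of segments.

**Theorem 15.** *Let every label of $\mathcal H$ be universal or existential. Model checking $\mathcal H$ is decidable iff model checking is decidable for the label of every relevant node.*

*Proof.* Suppose that the relevant labels are decidable. The $j$-th slice is $T(K')$ for an open structure $K'$ on the $\varepsilon$-transitions of the system. Its entry set consists of the worlds reached immediately after $a_0\cdots a_{j-1}$. Its exit set consists of the worlds with an $a_j$-transition after which $a_{j+1}\cdots a_k$ can be performed. Executions for $a_0\cdots a_k$ exist iff $T(K')\ne\emptyset$.

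A forward subset construction computes the possible pairs of a node and an entry set. A backward subset construction computes the possible exit sets. Check every combination that has a relevant node and a nonempty slice. This suffices, because an execution that reaches an irrelevant node has already passed a relevant node whose label no nonempty slice satisfies.

Conversely, suppose that model checking $\mathcal H$ is decidable. Fix a relevant node, and a path to it as in the definition. Each earlier label on the path has a nonempty finite model: a witness if the label is existential, and a singleton if it is universal.

Let $K$ be given. The case $T(K)=\emptyset$ can be detected and is trivial. Otherwise, apply Lemma 4 to the finite models and to $T(K)$, and label all transitions of the resulting structures by $\varepsilon$. Connect the exit worlds of each structure to the entry worlds of the next by the corresponding action of the path. Connect the last exit worlds to a sink by any action. Add an initial world with the all-zero valuation and $\varepsilon$-transitions to the first entry worlds.

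This system is accepted iff $T(K)$ satisfies the label of the chosen node. ∎

## 5 Related work

Hypernode logic and hypernode automata are due to Bartocci et al. [5]. The journal version [4] adds synchronous comparisons, which we do not treat. The work on asynchronous temporal hyperlogics [7, 10, 18] proves undecidability for whole logics and identifies decidable fragments. Our criteria concern individual sentences, and depend only on their meaning.

The closest positive results come from transducer theory. Gurari and Ibarra [17] decide whether a transducer is $k$-valued by aligning inputs and detecting output mismatches with counters. Filiot, Mazzocchi and Raskin [14] extend this method to a pattern logic whose fixed formulas are in NL. They exclude equalities between outputs, because these make the logic undecidable. Acyclicity conditions give decidability for graph queries with rational relations [3] and for string constraints [1], and Chen et al. [6] handle negated prefix constraints through Parikh images.

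The algorithm in Theorem 12 is of this known kind. What is new there is that it succeeds on every polarized sentence on which any algorithm does. Theorem 9 goes further, since it applies to sentences that are not equivalent to acyclic ones.

Cuvelier and Morvan [12] prove a dichotomy between NL and undecidability for homomorphisms from an automatic structure to a fixed finite structure. In our problem, the fixed finite patterns are sought inside the infinite structure. That structure is also rational, whereas first-order model checking on automatic structures is always decidable.

Several of our tools have precedents. Unfoldings are a variant of the voltage construction of graph covers [15]. Subgroups whose cosets have an invariant linear order are known as left relatively convex [2]. Filiot, Jecker, Löding and Winter [13] disregard periodic blocks when they measure the delay between transducer runs, as we do in Definition 5. The use of reversible computation for injective correspondence problems goes back to Lecerf [19]. We are not aware of an earlier use of orderability to decide properties of rational relations.

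## 6 Conclusion

We gave a sufficient condition and a necessary condition for a universal or existential hypernode sentence to have a decidable model-checking problem, over domains with at least three values. The conditions differ only in which groups may act: arbitrary groups that preserve linear orders, or $\mathbb Z$. They yield effective dichotomies for polarized and unicyclic sentences, with any number of traces. They also show that some policies can be verified although their counterexamples have no acyclic description.

Three questions remain open. The first is the status of the sentences between the two conditions, such as $\theta_\Gamma$ for a nontrivial perfect left-orderable group. The second is the complexity of the problems decided by Theorem 9, and in particular whether they are all in NL. The third is whether similar criteria exist for useful classes of sentences with quantifier alternation.
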